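# Existence and porosity for families of perturbed optimization problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be a nonempty closed, boundedly relatively weakly compact subset of a Kadec Banach space $X$. Let $J:Z\to\mathbb R$ be upper semicontinuous and bounded above, with $J(z)+\|z\|\to-\infty$ as $\|z\|\to\infty$. Under a slightly stronger growth condition, Peng and Li showed that the problem $\sup_{z\in Z}\{J(z)+\|x-z\|\}$ is solvable at a generic point $x$. We prove that it is solvable at *every* point of a generic surface: for each $d$, a generic $C^1$ map $u:[0,1]^d\to X$ takes only values $x$ at which every maximizing sequence has a subsequence converging to a solution. Among continuous maps on a finite-dimensional compact metric space, those without this property form a $\sigma$-porous set. If $X$ is separable, the set of these points $x$ is homeomorphic to $X$. The class $C^1$ is optimal on the Hölder scale: for each $\alpha\in(0,1]$ there is a $d$ for which the result fails in $C^{1,\alpha}$, even for farthest points in $\ell_2$.

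*Keywords:* Perturbed optimization problem; Farthest point; Generic surface; $\sigma$-Porous set; $\Gamma$-Null set

## 1. Introduction

Let $X$ be a real Banach space, $Z\subseteq X$ a nonempty set and $J:Z\to\mathbb R$ a function bounded above. Fix a continuous, convex, strictly increasing function $\omega:[0,\infty)\to\mathbb R$ and put
$$\Phi(x)=\sup_{z\in Z}\{J(z)+\omega(\|x-z\|)\},\qquad x\in X. \tag{1.1}$$
The problem $(x,J)$-sup asks for a point of $Z$, called a solution, at which this supremum is attained. The basic case is $\omega(s)=s$, and $J\equiv0$ gives the farthest point problem. A sequence $\{z_j\}\subseteq Z$ is *maximizing* if $J(z_j)+\omega(\|x-z_j\|)\to\Phi(x)$. We write $\mathcal V(Z)$ for the set of $x$ at which a solution exists. We write $\mathcal W(Z)$ for the set of $x$ at which every maximizing sequence has a subsequence converging in norm to a solution.

Dense and generic existence of farthest points goes back to Edelstein [11], Asplund [2] and Lau [15]. The perturbed problem was treated by Baranger [4], Cobzaş [6] and Augé [3]. Peng and Li [19] considered $\omega(s)=s$, a closed, boundedly relatively weakly compact set $Z$, and an upper semicontinuous $J$ with $\limsup_{\|z\|\to\infty}J(z)/\|z\|<-1$. They proved that $\mathcal W(Z)$ is a dense $G_\delta$-set when $X$ is Kadec. For uniformly convex $X$ and bounded $J$ they also obtained $\sigma$-porosity results modelled on [8]. Peng, Li and Yao [20] extended the generic theorem to $\omega(s)=s^p$, $p\ge1$, for relatively weakly compact $Z$.

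In reflexive Kadec spaces more follows from differentiability theory, because the points of Fréchet differentiability of $\Phi$ belong to $\mathcal W(Z)$. The non-differentiability set of a continuous convex function is $\sigma$-porous in an Asplund space [21,23], and it is $\Gamma$-null if the dual is separable [16]. In the opposite direction, Duda [10] used a construction of Matoušek and Matoušková [17] to show that farthest points need not exist almost everywhere.

These smallness results do not tell us whether $x$ can move along a curve or a surface while the problem stays solvable. A closed hyperplane, for instance, is porous and $\Gamma$-null, yet every curve close to a segment crossing it must meet it. The aim of this paper is to show that the exceptional set of $(x,J)$-sup is never an obstacle of this kind. Under the hypotheses of the generic theorem of [19], with a weaker growth condition and a general $\omega$, we prove the following.

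* For every $d$, a generic $C^1$ map $[0,1]^d\to X$ has its whole range in $\mathcal W(Z)$ (Theorem 2.1). The same holds for the surfaces that define $\Gamma$-null sets, so that "almost every parameter" becomes "every parameter" (Corollary 2.1).
* For a finite-dimensional compact metric space $T$, the continuous maps $T\to X$ whose range is not contained in $\mathcal W(Z)$ form a $\sigma$-porous set (Theorem 3.1). If $X$ is separable, $\mathcal W(Z)$ is homeomorphic to $X$ (Corollary 3.1).

Both theorems have versions for $\mathcal V(Z)$ in arbitrary Banach spaces, when $Z$ is weakly closed and $J$ is weakly upper semicontinuous. Theorem 4.1 shows that, for each $\alpha\in(0,1]$ and a suitable $d$, Theorem 2.1 is false with $C^{1,\alpha}$ in place of $C^1$.

Connectedness questions for nearest and farthest points were studied by Konyagin [14] and by Westphal and Schwartz [22]. Solvability for all values of a parameter is the subject of the parametric variational principles of Georgiev [12] and of Deville and Procházka [9], which concern convex minimization. Our proofs borrow three ideas: Lau's displacement of $x$ away from an almost farthest point [15], the comparison of nearby subgradients due to Preiss and Zajíček [21], and selection by fragmentation [13,18]. The additional ingredients are a way to perform many displacements without interference (Lemma 2.5) and an induction on the dimension of sets of subgradients (Lemma 2.6).

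We close the introduction with notation. The closed unit balls of $X$ and $X^*$ are $\mathbf B$ and $\mathbf B^*$, and $\mathbf B^*$ always carries the weak$^*$ topology. For a convex function $f$ and $\gamma\ge0$, let
$$\partial_\gamma f(x)=\{p\in X^*: f(y)\ge f(x)+\langle p,y-x\rangle-\gamma\ \text{ for all }y\in X\},$$
and let $\partial f=\partial_0f$. The Euclidean and maximum norms of $\mathbb R^d$ are $|\cdot|$ and $|\cdot|_\infty$, and $Q=[0,1]^d$. The Banach space $C^1(Q,X)$ has the norm $\|u\|_1=\sup\|u(t)\|+\sup\|Du(t)\|$.

**Definition 1.1.** The space $X$ is *Kadec* if $y_j\to y$ weakly and $\|y_j\|\to\|y\|$ together imply $\|y_j-y\|\to0$. The set $Z$ is *boundedly relatively weakly compact* if each of its bounded subsets is relatively weakly compact in $X$.

## 2. Existence

In this section and the next we make the following assumption.

**(H)** The set $Z$ is nonempty and boundedly relatively weakly compact, $J$ is bounded above, and for each $c>0$,
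$$J(z)+\omega(\|z\|+c)\to-\infty\quad\text{as }\|z\|\to\infty,\ z\in Z.$$

The last requirement is vacuous for bounded $Z$. For $\omega(s)=s$ it follows from the growth condition of [19]. Our main result is the following.

**Theorem 2.1.** *Assume* (H) *and let $d\in\mathbb N$.*

(i) *If $X$ is Kadec, $Z$ is closed and $J$ is upper semicontinuous, then $\{u\in C^1(Q,X):u(Q)\subseteq\mathcal W(Z)\}$ is a dense $G_\delta$-subset of $C^1(Q,X)$.*

(ii) *If $Z$ is weakly closed and $J$ is weakly upper semicontinuous, then $\{u\in C^1(Q,X):u(Q)\subseteq\mathcal V(Z)\}$ contains a dense $G_\delta$-subset of $C^1(Q,X)$.*

We refer to these two sets of hypotheses as *case* (i) and *case* (ii).

**Remark 2.1.** Approximating constant maps and using Proposition 2.1 below, one recovers [19, Theorem 2.1]. Uniqueness cannot be added to the conclusion. Indeed, if $Z=\{z,-z\}$ in a Hilbert space, with $z\ne0$, then every curve close to the segment from $z$ to $-z$ contains a point with two farthest points.

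We first record some elementary facts.

**Proposition 2.1.** *The function $\Phi$ is finite, convex and continuous, and all maximizing sequences are bounded. In case* (i), *$\mathcal W(Z)$ is a $G_\delta$-set.*

**Proof.** Put $Z(x,\delta)=\{z\in Z:J(z)+\omega(\|x-z\|)>\Phi(x)-\delta\}$. Fix $c>0$ and $z_0\in Z$. For $x\in c\mathbf B$ we have
$$\Phi(x)\ge J(z_0)+\omega(0),\qquad J(z)+\omega(\|x-z\|)\le J(z)+\omega(\|z\|+c).$$
By (H), $\Phi(x)$ is finite and the sets $Z(x,1)$, $x\in c\mathbf B$, lie in one bounded set. In particular, maximizing sequences are bounded. Since $\omega$ is Lipschitz on bounded intervals, there is an $L$ such that $\Phi$ is $L$-Lipschitz on $c\mathbf B$ and
$$Z(y,\delta)\subseteq Z(x,\delta+2L\|x-y\|),\qquad x,y\in c\mathbf B,\ 0<\delta\le1. \tag{2.1}$$
The function $\Phi$ is convex because it is a supremum of convex functions.

Let $\chi(x)$ be the infimum of those $r>0$ for which some $Z(x,\delta)$, $\delta>0$, is covered by finitely many balls of radius $r$. By (2.1), $\chi$ is upper semicontinuous. If $\chi(x)=0$, every maximizing sequence is totally bounded, and in case (i) its cluster points are solutions. If $\chi(x)>r>0$, we can choose $z_j\in Z(x,1/j)$ with mutual distances at least $r$. Hence, in case (i), $\mathcal W(Z)=\bigcap_n\{\chi<1/n\}$. □

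A pseudometric $\Delta$ *fragments* a topological space if every nonempty subset has nonempty relatively open subsets of arbitrarily small $\Delta$-diameter. For a nonempty weakly compact, convex, symmetric set $K\subseteq X$, write $|p|_K=\sup_{e\in K}\langle p,e\rangle$. The next two lemmas are standard, see [13,18]. We include their short proofs.

**Lemma 2.1.** *The pseudometric $|p-q|_K$ fragments $\mathbf B^*$.*

**Proof.** By [7], there are a reflexive space $R$ and a bounded operator $S:R\to X$ such that $K$ lies in the image of the unit ball of $R$. Thus $|p|_K\le\|S^*p\|$, and $S^*$ is weak$^*$-to-weak continuous. Bounded subsets of a reflexive space, with the weak topology, are fragmented by the norm [18]. Apply this to $S^*(F)$, for a nonempty $F\subseteq\mathbf B^*$, and take preimages. □

**Lemma 2.2.** *Let $E$ be a metric space and $Y$ a compact Hausdorff space fragmented by a pseudometric $\Delta$. Let $G\subseteq E\times Y$ be closed, let $A$ be its projection to $E$, and let $\eta>0$. Then there is a map $s:A\to Y$, with graph contained in $G$, such that:*

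(a) *$A=\bigcup_n A_n$, where $\Delta(s(x),s(x'))\le\eta$ whenever $x,x'\in A_n$ are at distance at most $1/n$;*

(b) *every nonempty open subset of $E$ contained in $A$ contains a nonempty open set whose image under $s$ has $\Delta$-diameter at most $\eta$.*

**Proof.** Put $F_0=Y$. If $F_\nu\neq\emptyset$, obtain $F_{\nu+1}$ by removing from $F_\nu$ a nonempty relatively open set of diameter at most $\eta$. Take intersections at limit ordinals. These compact sets are eventually empty. The sets
$$C_\nu=\{x\in E:(\{x\}\times F_\nu)\cap G\ne\emptyset\}$$
are closed and decreasing. By compactness, for each $x\in A$ there is a largest ordinal $\nu(x)$ with $x\in C_{\nu(x)}$. Choose $s(x)\in F_{\nu(x)}$ with $(x,s(x))\in G$. Then $s(x)\notin F_{\nu(x)+1}$, so $\nu(x)=\nu(x')$ implies $\Delta(s(x),s(x'))\le\eta$.

For (a), let $A_n=\{x\in A:\operatorname{dist}(x,C_{\nu(x)+1})>1/n\}$, where the distance to the empty set is $\infty$. If $x,x'\in A_n$ are at distance at most $1/n$, then $\nu(x')\le\nu(x)$, and by symmetry equality holds.

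For (b), let $\nu_0$ be the least value of $\nu(\cdot)$ on the given open set $U$. Then $U\setminus C_{\nu_0+1}$ is open and nonempty, and $\nu(\cdot)=\nu_0$ on it. □

We now introduce closed sets that will cover the exceptional points. A triple $(f,K,\varepsilon)$ is *admissible* if $f:X\to\mathbb R$ is continuous and convex, $K\subseteq X$ is nonempty, weakly compact, convex and symmetric, and $\varepsilon>0$.

**Definition 2.1.** For an admissible triple, $M=M(f,K,\varepsilon)$ is the set of all $(x,p)\in X\times\mathbf B^*$ with the following property. For every $\gamma>0$, every neighbourhood $V$ of $p$ in $\mathbf B^*$ and every weak neighbourhood $U$ of $0$ in $X$, there are
$$p'\in V\cap\partial_\gamma f(x)\quad\text{and}\quad e\in K\cap U\quad\text{with}\quad\langle p',e\rangle\ge\varepsilon.$$
The projection of $M$ to $X$ is denoted by $A(f,K,\varepsilon)$.

**Lemma 2.3.** *The sets $M$ and $A(f,K,\varepsilon)$ are closed, and $p\in\partial f(x)$ whenever $(x,p)\in M$.*

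**Proof.** Let $(x,p)$ be in the closure of $M$, and let $\gamma,V,U$ be given, with $V$ open. Choose $(x',q)\in M$ with $q\in V$ and $\|x-x'\|+|f(x)-f(x')|<\gamma/2$. Then $\mathbf B^*\cap\partial_{\gamma/2}f(x')\subseteq\partial_\gamma f(x)$, so the definition applied at $(x',q)$ supplies the required $p'$ and $e$. Thus $M$ is closed. Its projection is closed because $\mathbf B^*$ is compact. Finally, if $(x,p)\in M$, then $p$ belongs to each of the weak$^*$ closed sets $\partial_\gamma f(x)$, $\gamma>0$. □

**Lemma 2.4.** *There are admissible triples $(f_n,K_n,\varepsilon_n)$, $n\in\mathbb N$, such that every point outside $\bigcup_nA(f_n,K_n,\varepsilon_n)$ belongs to $\mathcal W(Z)$ in case* (i) *and to $\mathcal V(Z)$ in case* (ii).

**Proof.** Let $f_n=\Phi/n$, $\varepsilon_n=n^{-2}$ and
$$K_n=2\,\overline{\operatorname{conv}}\bigl(\{0\}\cup(Z\cap n\mathbf B)\cup-(Z\cap n\mathbf B)\bigr).$$
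The set $K_n$ is weakly compact by Krein's theorem. Let $x$ lie outside the stated union, and let $\{z_j\}$ be a maximizing sequence. By Proposition 2.1 and the Eberlein–Šmulian theorem, we may pass to a subsequence such that $z_j\to z\in X$ weakly and $\|x-z_j\|\to\varrho\ge\|x-z\|$.

Suppose that $\varrho>\|x-z\|$. Let $p_j$ be a subgradient of $\omega(\|\cdot\|)$ at $x-z_j$. The sequence $\{p_j\}$ is bounded. For every $y\in X$,
$$\Phi(y)\ge J(z_j)+\omega(\|x-z_j\|)+\langle p_j,y-x\rangle,$$
so $p_j\in\partial_{\gamma_j}\Phi(x)$ with $\gamma_j\to0$. The vectors $e_j=z-z_j$ tend weakly to $0$, and
$$\langle p_j,e_j\rangle\ge\omega(\|x-z_j\|)-\omega(\|x-z\|)\to\omega(\varrho)-\omega(\|x-z\|)>0.$$
Choose $n$ such that $\|p_j\|\le n$, $\|z_j\|\le n$ and $\langle p_j,e_j\rangle\ge1/n$ for all large $j$. Then $e_j\in K_n$ for these $j$. Any weak$^*$ cluster point $p$ of $\{p_j/n\}$ therefore satisfies $(x,p)\in M(f_n,K_n,\varepsilon_n)$, contrary to the choice of $x$.

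Thus $\|x-z_j\|\to\|x-z\|$. In case (i), the Kadec property gives $z_j\to z$ in norm. In both cases $z\in Z$ and $J(z)\ge\limsup_j J(z_j)$, so $z$ is a solution. □

In the next two lemmas an admissible triple is fixed. We write $A=A(f,K,\varepsilon)$ and choose $\kappa>0$ with $K\subseteq\kappa\mathbf B$.

**Lemma 2.5.** *Let $(x_i,p_i)\in M$ for $1\le i\le N$, let $C\subseteq X$ be compact, and let $\gamma>0$. Then there are $e_1,\dots,e_N\in K$ with the following property. If*
$$y=b+\sum_{j=1}^N\lambda_je_j+h,\qquad b\in C,\quad 0\le\lambda_j\le1,\quad h\in X,$$
*and $q\in\partial f(y)$, then*
$$\langle q-p_i,y-x_i\rangle\ge\varepsilon\lambda_i-2\|h\|-\gamma,\qquad 1\le i\le N. \tag{2.2}$$

**Proof.** Put $\theta=\gamma/(2N+2)$. For $j=1,\dots,N$ in turn, choose $p_j'\in\mathbf B^*\cap\partial_\theta f(x_j)$ and $e_j\in K$ such that $\langle p_j',e_j\rangle\ge\varepsilon$ and
$$|\langle p_j'-p_j,a\rangle|<\theta\quad\text{for all }a\in(C-x_j)\cup\{e_1,\dots,e_{j-1}\},$$
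$$|\langle p_i,e_j\rangle|<\theta\quad\text{for all }i,\qquad|\langle p_i',e_j\rangle|<\theta\quad\text{for }i<j.$$
Definition 2.1 permits this, because on $\mathbf B^*$ weak$^*$ convergence is uniform on compact subsets of $X$. It follows that
$$\langle p_i'-p_i,e_i\rangle\ge\varepsilon-\theta,\qquad|\langle p_i'-p_i,e_j\rangle|\le2\theta\quad(j\ne i).$$
We also have $\langle q,y-x_i\rangle\ge f(y)-f(x_i)\ge\langle p_i',y-x_i\rangle-\theta$. Hence
$$\langle q-p_i,y-x_i\rangle\ge\Bigl\langle p_i'-p_i,\ b-x_i+\sum_j\lambda_je_j+h\Bigr\rangle-\theta\ge\varepsilon\lambda_i-2\|h\|-(2N+2)\theta.\qquad\square$$

We shall move a surface off $A$ by adding bumps in the directions $e_j$. A bump that is small in $C^1$ has height much smaller than its width. The gain $\varepsilon\lambda_i$ in (2.2) must therefore be compared with the variation of the subgradients along the surface. The induction in the next proof controls this variation.

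**Lemma 2.6.** *The set $\{u\in C^1(Q,X):u(Q)\cap A\ne\emptyset\}$ is meagre in $C^1(Q,X)$.*

**Proof.** *Step 1: the induction.* For $v\in C^1(Q,X)$, $t\in Q$ and $p\in\mathbf B^*$, define $a(v,t,p)\in\mathbb R^d$ by
$$a(v,t,p)\cdot\xi=\langle p,Dv(t)\xi\rangle,\qquad\xi\in\mathbb R^d.$$
The map $a$ is jointly continuous, and
$$|a(v,t,p)-a(v',t,p)|\le\|v-v'\|_1. \tag{2.3}$$
For $0\le k\le d+1$, let $\mathcal N_k$ be the set of all $v$ for which there are $t\in Q$ and $p^0,\dots,p^k\in\mathbf B^*$ such that $(v(t),p^l)\in M$ for each $l$ and the points $a(v,t,p^l)$ are affinely independent. The set in the lemma is $\mathcal N_0$, and $\mathcal N_{d+1}=\emptyset$. So we fix $k\le d$, assume that $\mathcal N_{k+1}$ is meagre, and prove that $\mathcal N_k$ is meagre.

Call points $a^0,\dots,a^k\in\mathbb R^d$ *$\rho$-independent* if
$$\Bigl|\sum_{l=1}^kc_l(a^l-a^0)\Bigr|\ge\rho\max_l|c_l|\quad\text{for all }c\in\mathbb R^k.$$
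For $k=0$ this imposes no condition. Put $Y=Q\times(\mathbf B^*)^{k+1}$. Let $G_\rho\subseteq C^1(Q,X)\times Y$ consist of all $(v,t,p^0,\dots,p^k)$ such that $(v(t),p^l)\in M$ for each $l$ and the points $a(v,t,p^l)$ are $\rho$-independent. The set $G_\rho$ is closed, hence so is its projection $\mathcal N_{k,\rho}$ to $C^1(Q,X)$. Since $\mathcal N_k=\bigcup_n\mathcal N_{k,1/n}$, it suffices to show that $\mathcal N_{k,\rho}$ has empty interior for each $\rho>0$. Suppose instead that it has an interior point $u_1$.

*Step 2: localization.* Put $m=2^d$ and choose $\eta>0$ such that
$$12d\eta\le\rho,\qquad 2m\eta+\frac{48dm\kappa\eta}{\rho}<\varepsilon. \tag{2.4}$$
Define the $\Delta$-distance between $(t,p^0,\dots,p^k)$ and $(t',q^0,\dots,q^k)$ in $Y$ to be
$$\max\Bigl\{|p^0-q^0|_K,\ \max_l|a(u_1,t,p^l)-a(u_1,t',q^l)|\Bigr\}.$$
This pseudometric fragments $Y$. Indeed, by continuity any nonempty subset has a nonempty relatively open part on which the second term is small. One then applies Lemma 2.1 to the $p^0$-coordinates of that part.

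By Lemma 2.2(b), there are a nonempty open set $\mathcal U\subseteq\{v:\|v-u_1\|_1<\eta\}$ and points
$$(v,t_v,p_v^0,\dots,p_v^k)\in G_\rho,\qquad v\in\mathcal U,$$
such that, for all $v,v'\in\mathcal U$ and all $l$,
$$|p_v^0-p_{v'}^0|_K\le\eta,\qquad|a(u_1,t_v,p_v^l)-a(u_1,t_{v'},p_{v'}^l)|\le\eta. \tag{2.5}$$
By Baire's theorem we can fix $u\in\mathcal U\setminus\mathcal N_{k+1}$.

*Step 3: the perturbation.* Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and vanishes outside $(-1,1)^d$. Let $\delta=1/n$, $n\in\mathbb N$. For $i\in Q\cap\delta\mathbb Z^d$, put
$$\varphi_i(t)=\varphi\bigl((t-i)/\delta\bigr),\qquad O_i=\{t\in Q:|t-i|_\infty<\delta\}.$$
Each $t\in Q$ lies in at most $m$ of the sets $O_i$, and $\varphi_i(t)=1$ for at least one $i$.

Let $0<\mu<1$ and $r=\mu\delta$. For any choice of $e_i\in K$, the map $w=r\sum_i\varphi_ie_i$ satisfies
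$$w(Q)\subseteq mrK,\qquad\|w\|_1\le m\kappa\mu\,(1+\sup|\nabla\varphi|).$$
We can therefore fix $\mu$, independently of $n$ and of the $e_i$, so that $u+w\in\mathcal U$ always holds.

Call $i$ *active* if there is $v_i\in\mathcal U$ with $(v_i-u)(Q)\subseteq mrK$ and $t_{v_i}\in O_i$. Fix one such $v_i$ for each active $i$. Apply Lemma 2.5 to the pairs $(v_i(t_{v_i}),p_{v_i}^0)$, with $C=u(Q)$ and $\gamma=\delta r$. With the resulting vectors, set
$$v=u+r\sum_{i\text{ active}}\varphi_ie_i\in\mathcal U.$$
Choose a grid point $i$ with $\varphi_i(t_v)=1$. The map $v$ itself shows that $i$ is active. Write
$$t=t_v,\quad y=v(t),\quad q^l=p_v^l,\qquad t'=t_{v_i},\quad x=v_i(t'),\quad p^l=p_{v_i}^l.$$
All these objects depend on $n$. By (2.2) and the monotonicity of $\partial f$,
$$\langle q^0-p^0,y-x\rangle\ge(\varepsilon-\delta)r,\qquad\langle q^j-p^l,y-x\rangle\ge0\quad(0\le j,l\le k). \tag{2.6}$$
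Put $\xi_n=(t-t')/r$. Since $t,t'\in O_i$, we have $|\xi_n|\le2\sqrt d/\mu$. Uniform continuity of $Du$ gives
$$\frac{y-x}{r}=Du(t)\xi_n+g_n+o(1),\qquad g_n\in2mK, \tag{2.7}$$
where $o(1)$ tends to $0$ in norm as $n\to\infty$.

*Step 4: passage to the limit.* By compactness, the sequence $(t,\xi_n,p^0,\dots,p^k,q^0,\dots,q^k)$ has a subnet converging to some $(t_*,\xi,p_*^0,\dots,p_*^k,q_*^0,\dots,q_*^k)$. Along this subnet $t'\to t_*$, and both $x$ and $y$ tend to $u(t_*)$. Since $M$ is closed, it contains all the pairs $(u(t_*),p_*^l)$ and $(u(t_*),q_*^l)$. Put
$$a^l=a(u,t_*,p_*^l),\qquad b^l=a(u,t_*,q_*^l).$$
We have $|\langle q^0-p^0,g_n\rangle|\le2m\eta$ by (2.5), and $|\langle q^j-p^l,g_n\rangle|\le4m\kappa$. Thus (2.6) and (2.7) yield
$$(b^0-a^0)\cdot\xi\ge\varepsilon-2m\eta,\qquad(a^l-b^j)\cdot\xi\le4m\kappa\quad(0\le j,l\le k). \tag{2.8}$$
By (2.3), (2.5) and $\|u-u_1\|_1<\eta$, we also have $|b^j-a^j|\le3\eta$ for each $j$.

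The points $a(v_i,t',p^l)$ are $\rho$-independent and $\|v_i-u\|_1\le2\eta$. Hence $a^0,\dots,a^k$ are $(\rho-4k\eta)$-independent, and so $\rho/2$-independent by (2.4). Because $u\notin\mathcal N_{k+1}$, each $b^j$ lies in their affine hull. Consequently
$$b^j-a^j=\sum_{l=1}^kc_{jl}(a^l-a^0),\qquad|c_{jl}|\le\frac{6\eta}{\rho}.$$
Let $S=\max_{j,l}(a^l-a^j)\cdot\xi=\max_{j,l}|(a^l-a^j)\cdot\xi|$. Then
$$|(b^j-a^j)\cdot\xi|\le\frac{6d\eta}{\rho}S\le\frac S2. \tag{2.9}$$
The second inequality of (2.8) now gives $S\le4m\kappa+S/2$, so $S\le8m\kappa$. The first inequality of (2.8), together with (2.9), then gives
$$\varepsilon-2m\eta\le\frac{48dm\kappa\eta}{\rho}.$$
This contradicts (2.4). □

**Proof of Theorem 2.1.** Apply Lemma 2.6 to each triple from Lemma 2.4. The maps whose range misses all the sets $A(f_n,K_n,\varepsilon_n)$ form a residual subset of $C^1(Q,X)$. This proves (ii) and the density in (i). For an open set $O\subseteq X$, the set $\{u:u(Q)\subseteq O\}$ is open. Hence the set in (i) is a $G_\delta$-set by Proposition 2.1. □

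Following [16], let $\Gamma(X)$ be the Fréchet space of continuous maps $u:[0,1]^{\mathbb N}\to X$ with continuous partial derivatives $D_ju$. Its topology is given by the seminorms $\sup\|u\|$ and $\sup\|D_ju\|$, $j\in\mathbb N$. A Borel set $N\subseteq X$ is *$\Gamma$-null* if $u^{-1}(N)$ has product Lebesgue measure zero for residually many $u\in\Gamma(X)$.

**Corollary 2.1.** *Assume* (H) *and case* (i). *Then the maps with range in $\mathcal W(Z)$ form a dense $G_\delta$-subset of $\Gamma(X)$. In particular, $X\setminus\mathcal W(Z)$ is $\Gamma$-null.*

**Proof.** This set of maps is a $G_\delta$-set, as above. By uniform continuity, each $u\in\Gamma(X)$ is the limit in $\Gamma(X)$ of the maps $t\mapsto u(t_1,\dots,t_d,0,0,\dots)$ as $d\to\infty$. The natural embedding of $C^1([0,1]^d,X)$ into $\Gamma(X)$ is continuous, so Theorem 2.1 gives density. □

## 3. Porosity

For continuous families, category can be replaced by porosity. We use the same notion as [8,19].

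**Definition 3.1.** A subset $G$ of a metric space $E$ is *porous* if there are $s\in(0,1]$ and $r_0>0$ such that every closed ball of radius $r\in(0,r_0]$ contains a closed ball of radius $sr$ disjoint from $G$. A countable union of porous sets is *$\sigma$-porous*.

The space $C(T,X)$ carries the supremum norm, and dimension means covering dimension.

**Theorem 3.1.** *Assume* (H), *and let $T$ be a nonempty compact metric space of finite dimension.*

(i) *If $X$ is Kadec, $Z$ is closed and $J$ is upper semicontinuous, then $\{u\in C(T,X):u(T)\not\subseteq\mathcal W(Z)\}$ is $\sigma$-porous in $C(T,X)$.*

(ii) *If $Z$ is weakly closed and $J$ is weakly upper semicontinuous, then $\{u\in C(T,X):u(T)\not\subseteq\mathcal V(Z)\}$ is $\sigma$-porous in $C(T,X)$.*

**Remark 3.1.** The setting of [19, Theorem 3.1] is that of a one-point space $T$. For such $T$, part (i) says that $X\setminus\mathcal W(Z)$ is $\sigma$-porous in $X$. Uniform convexity is not needed, and no subset of $X$ has to be excluded.

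The theorem rests on the following counterpart of Lemma 2.6.

**Lemma 3.1.** *Let $(f,K,\varepsilon)$ be admissible, let $A=A(f,K,\varepsilon)$, and let $T$ be as in Theorem 3.1. Then $\{u\in C(T,X):u(T)\cap A\ne\emptyset\}$ is $\sigma$-porous.*

**Proof.** Choose $\kappa>0$ with $K\subseteq\kappa\mathbf B$, and put
$$m=\dim T+1,\qquad\eta=\frac{\varepsilon}{4m},\qquad\tau=\frac{\varepsilon}{20}.$$
Lemmas 2.1 and 2.2(a) give a decomposition $A=\bigcup_nA_n$ and functionals $p_x$, $x\in A$, such that $(x,p_x)\in M$ and
$$|p_x-p_y|_K\le\eta\quad\text{if }x,y\in A_n\text{ and }\|x-y\|\le1/n. \tag{3.1}$$
We show that $\mathcal P_n=\{u:u(T)\cap A_n\ne\emptyset\}$ is porous.

Let $u\in C(T,X)$, and let $0<r\le1$ satisfy $(2m\kappa+3\tau)r\le1/n$. Choose a finite open cover $\{O_i\}$ of $T$ such that $\operatorname{diam}u(O_i)\le\tau r$ and each point lies in at most $m$ members. By shrinking the cover and using Urysohn's lemma, choose continuous $\varphi_i:T\to[0,1]$ vanishing outside $O_i$, with $\max_i\varphi_i\equiv1$.

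Call $i$ *active* if $A_n$ meets $u(O_i)+mrK+\tau r\mathbf B$, and in that case choose a point $x_i$ in the intersection. Apply Lemma 2.5 to the pairs $(x_i,p_{x_i})$, with $C=u(T)$ and $\gamma=\tau r$. Put
$$v=u+r\sum_{i\text{ active}}\varphi_ie_i,$$
an empty sum being $0$. Then $(v-u)(T)\subseteq mrK$.

Suppose that $\|v'-v\|\le\tau r$ and that $y=v'(t)\in A_n$ for some $t$. Choose $i$ with $\varphi_i(t)=1$. The point $y$ shows that $i$ is active. Moreover,
$$y-x_i\in2mrK+3\tau r\mathbf B.$$
In particular $\|y-x_i\|\le1/n$. By (2.2) and (3.1),
$$\varepsilon r-3\tau r\le\langle p_y-p_{x_i},y-x_i\rangle\le2m\eta r+6\tau r.$$
This is impossible, since $2m\eta+9\tau=19\varepsilon/20$.

Hence the ball with centre $v$ and radius $\tau r$ misses $\mathcal P_n$. It is contained in the ball with centre $u$ and radius $(m\kappa+\tau)r$. The restriction on $r$ does not depend on $u$, so $\mathcal P_n$ is porous. □

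**Proof of Theorem 3.1.** Apply Lemma 3.1 to each of the countably many triples given by Lemma 2.4. □

For the topological consequence we need a theorem of Anderson [1], see also [5, Chapter V]. A space is *homotopically trivial* if every continuous map of a Euclidean sphere into it extends continuously to the ball. A closed set $F\subseteq X$ has *Property Z* if $U\setminus F$ is nonempty and homotopically trivial for every nonempty, homotopically trivial open set $U$. Anderson's theorem states that, in a separable infinite-dimensional Banach space, the complement of a countable union of closed sets with Property Z is homeomorphic to the whole space.

**Corollary 3.1.** *Assume* (H) *and case* (i).

(a) *Let $T$ be any compact metric space and $T_0\subseteq T$ a closed set. Every $u\in C(T,X)$ with $u(T_0)\subseteq\mathcal W(Z)$ is a uniform limit of continuous maps $T\to\mathcal W(Z)$ that agree with $u$ on $T_0$. In particular, $\mathcal W(Z)$ is path connected.*

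(b) *If $X$ is separable, then $\mathcal W(Z)$ is homeomorphic to $X$.*

**Proof.** Using a partition of unity, approximate a given $u\in C(T,X)$ by a map into a finite-dimensional polytope $P\subseteq X$. By Theorem 3.1 and Baire's theorem, the inclusion $P\to X$ is a uniform limit of continuous maps into $\mathcal W(Z)$. Composing, we see that the maps into $\mathcal W(Z)$ are dense in $C(T,X)$.

By Proposition 2.1, $X\setminus\mathcal W(Z)=\bigcup_nF_n$ with each $F_n$ closed. Suppose that $u(T_0)\cap F_n=\emptyset$. Choose a continuous $\theta:T\to[0,1]$ that vanishes on $T_0$ and equals $1$ on an open set $O\supseteq u^{-1}(F_n)$. The compact set $u(T\setminus O)$ has positive distance from $F_n$. So if $v:T\to\mathcal W(Z)$ is close enough to $u$, then $u+\theta(v-u)$ misses $F_n$, agrees with $u$ on $T_0$, and is as close to $u$ as we wish.

For (a), consider the complete metric space of maps agreeing with $u$ on $T_0$. By the preceding paragraph, those missing $F_n$ form a dense open subset of it. Baire's theorem gives (a).

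For (b), take $T$ to be a Euclidean ball and $T_0$ its boundary. The same approximation, together with the density of $\mathcal W(Z)$, shows that each $F_n$ has Property Z. Anderson's theorem applies if $X$ is infinite-dimensional. Otherwise $\mathcal W(Z)=X$. □

## 4. Sharpness

We now show that Theorem 2.1 does not extend to maps with Hölder continuous derivatives. For $0<\alpha\le1$, the norm $\|u\|_{1,\alpha}$ of $C^{1,\alpha}(Q,X)$ is the sum of $\|u\|_1$ and the $\alpha$-Hölder constant of $Du$.

**Theorem 4.1.** *For every $\alpha\in(0,1]$ there are $d\in\mathbb N$, a nonempty closed bounded set $Z\subseteq\ell_2$ and an affine map $u_0:Q\to\ell_2$ with the following property. Every $u$ in some neighbourhood of $u_0$ in $C^{1,\alpha}(Q,\ell_2)$ takes a value that has no farthest point in $Z$.*

The proof sums measure estimates over orthogonal directions, an idea in the spirit of [10,17]. Here the measure is carried by a Cantor set adapted to $\alpha$.

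Put $\beta=\alpha/2$ and choose $\lambda\in(0,\frac12)$ with $2\lambda^\beta<1$. Let $C\subseteq[0,1]$ be the Cantor set obtained by repeatedly keeping the two end intervals of relative length $\lambda$. Choose $d$ so large that $D=d\log2/\log(1/\lambda)$ satisfies
$$\frac{D}{1+\beta}\ge2+\frac{D}{1+\alpha}. \tag{4.1}$$
Let $P=C^d$, and let $\mu$ be its natural probability measure. Each of the $2^{nd}$ cubes of generation $n$ has side $\lambda^n$ and measure $\lambda^{nD}$. Consequently there is a constant $c_1$ such that every $|\cdot|_\infty$-ball of radius $r$ has measure at most $c_1r^D$.

**Lemma 4.1.** *There is a constant $c$ such that, for every $s'\in P$ and every $w\in C^{1,\alpha}(Q,\mathbb R)$ with $\|w\|_{1,\alpha}\le1$,*
$$\mu\{s\in P:w(s)\ge|s-s'|_\infty^{1+\beta}\}\le c\int w^2\,d\mu.$$

**Proof.** Denote the compact set on the left by $S$. We may assume that $\mu(S)>0$. Then $\theta=\max_Sw$ lies in $(0,1]$ and is attained at some $s_*\in S$. The set $S$ lies in the ball of radius $\theta^{1/(1+\beta)}$ about $s'$, so
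$$\mu(S)\le c_1\theta^{D/(1+\beta)}. \tag{4.2}$$

The support of $\mu$ is contained in no hyperplane. By equivalence of norms in finite dimension, there is $c_2\in(0,1]$ such that $\|\Lambda\|_{L^2(\mu)}\ge c_2\max_Q|\Lambda|$ for all affine functions $\Lambda$. Let $n$ be the least nonnegative integer with
$$(\sqrt d\,\lambda^n)^{1+\alpha}\le c_2\theta/2.$$
Then $n\ge1$, and by minimality $\lambda^n\ge c_3\theta^{1/(1+\alpha)}$ for a constant $c_3>0$.

Let $I$ be the cube of generation $n$ containing $s_*$, and let $\Lambda$ be the first-order Taylor polynomial of $w$ at $s_*$. On $I$ we have $|w-\Lambda|\le c_2\theta/2$. By self-similarity and $\Lambda(s_*)=\theta$, we have $\int_I\Lambda^2\,d\mu\ge\lambda^{nD}(c_2\theta)^2$. The triangle inequality in $L^2$ now gives
$$\int w^2\,d\mu\ge\lambda^{nD}(c_2\theta/2)^2\ge\tfrac14c_2^2c_3^D\,\theta^{2+D/(1+\alpha)}.$$
Since $\theta\le1$, the lemma follows from (4.1) and (4.2). □

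**Proof of Theorem 4.1.** The function $\operatorname{dist}(\cdot,C)^{\beta-1}$ is integrable on $[0,1]$, because its integral is a constant multiple of $\sum_n(2\lambda^\beta)^n$. Hence
$$G(s)=\int_0^s(s-\tau)\operatorname{dist}(\tau,C)^{\beta-1}\,d\tau$$
defines a $C^1$ function on $[0,1]$. For $s'\in C$ we have $\operatorname{dist}(\tau,C)\le|\tau-s'|$, and therefore
$$G(s)-G(s')-G'(s')(s-s')\ge\frac{|s-s'|^{1+\beta}}{\beta(1+\beta)}\ge|s-s'|^{1+\beta}.$$
For $s\in Q$ put $g(s)=\sum_{j=1}^dG(s_j)$. Let $\{s^i\}$ be a dense sequence in $P$, and let $L_i(s)=a_i\cdot s+\gamma_i$ be the affine function tangent to $g$ at $s^i$. The sequences $\{a_i\}$ and $\{\gamma_i\}$ are bounded, and
$$g(s)-L_i(s)\ge|s-s^i|_\infty^{1+\beta},\qquad s\in Q. \tag{4.3}$$

We work in the Hilbert space $H=\mathbb R^d\oplus\ell_2$, which is isometric to $\ell_2$. Let $\{e_i\}$ be the standard basis of the second summand. Choose $R$ so large that $4(R+\gamma_i)-|a_i|^2\ge1$ for all $i$, and put
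$$b_i=\bigl(4(R+\gamma_i)-|a_i|^2\bigr)^{1/2},\qquad z_i=-\tfrac12(a_i,b_ie_i),\qquad Z=\{z_i:i\in\mathbb N\}.$$
Then $b=\sup_ib_i<\infty$, so $Z$ is bounded. It is closed because $\|z_i-z_j\|^2\ge\frac12$ for $i\ne j$. For $x=(s,h)\in H$,
$$\|x-z_i\|^2=\|x\|^2+R+L_i(s)+b_ih_i. \tag{4.4}$$

We claim that $x=(s,h)$ has no farthest point in $Z$ if
$$s\in P\quad\text{and}\quad b_ih_i<|s-s^i|_\infty^{1+\beta}\ \text{ for all }i. \tag{4.5}$$
Indeed, (4.3) then gives $L_i(s)+b_ih_i<g(s)$ for all $i$. Since $P$ has no isolated points, a subsequence of $\{s^i\}$ converges to $s$. Along it, $L_i(s)\to g(s)$ and $b_ih_i\to0$. So the supremum over $i$ in (4.4) is not attained, which proves the claim.

Let $u_0(t)=(3t-(1,\dots,1),0)$. Suppose that $u=(\sigma,v):Q\to\mathbb R^d\oplus\ell_2$ satisfies $\|u-u_0\|_{1,\alpha}\le\zeta<1$. For each $s\in Q$, the map $t\mapsto t-(\sigma(t)-s)/3$ is a contraction of $Q$ into its interior. Its fixed point $\psi(s)$ satisfies $\sigma(\psi(s))=s$. Since $\|D\sigma-3\,\mathrm{Id}\|\le1$, the inverse function theorem shows that $\psi$ is $C^1$, with
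$$D\psi=(D\sigma\circ\psi)^{-1},\qquad\|D\psi\|\le\tfrac12.$$
It follows that $D\psi$ has $\alpha$-Hölder constant at most $1$. Thus $w=v\circ\psi:Q\to\ell_2$ satisfies $\|w\|_{1,\alpha}\le2\zeta$.

Fix $\zeta$ so small that $2b\zeta\le1$ and $4cb^2\zeta^2<1$. Applying Lemma 4.1 to the functions $b_iw_i$, where $w_i$ is the $i$th coordinate of $w$, we obtain
$$\sum_i\mu\{s\in P:b_iw_i(s)\ge|s-s^i|_\infty^{1+\beta}\}\le cb^2\int\|w(s)\|^2\,d\mu(s)<1.$$
Some $s\in P$ therefore lies in none of these sets. The point $u(\psi(s))=(s,w(s))$ satisfies (4.5), so it has no farthest point in $Z$. □

**Remark 4.1.** Since $u_0$ is affine, the example also rules out the analogue of Theorem 2.1 in $C^k$, $k\ge2$, for this $d$. It shows as well that small translations of a given surface do not suffice to make all its problems solvable. The dimension $d$ depends on $\alpha$, and we do not determine the best smoothness class for a fixed $d$.
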